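\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\re{\mathop{\rm Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A short proof of the boundedness criterion for power-weighted Hankel operators of positive measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integral operator on $L^2(0,\infty)$ with kernel $t^\alpha h(t+\tau)\tau^\alpha$, where $\alpha>-1/2$ and $h$ is the Fourier--Borel transform of a positive measure on $(-\infty,0)$. Abusaksaka and Partington characterized its boundedness by means of Laplace--Carleson embedding theorems, extending a result of Widom. We give a self-contained proof, the same for all these $\alpha$, in which sufficiency comes from integrating one elementary inequality over all scales.
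\end{abstract}

\section{Introduction}

In this note we give a short proof of the boundedness theorem for the weighted Hankel operators that Abusaksaka and Partington \cite{AP} associate with diffusive systems.

The systems in that theorem are convolution systems whose impulse response has the form
\begin{equation}\label{eq:h}
h(t)=\int_{\RR_-}e^{tp}\,d\mu(p)\qquad(t>0).
\end{equation}
Here $\mu$ is a positive Borel measure on $\RR_-=(-\infty,0)$ for which the integral is finite for every $t>0$; in particular, $\mu$ is $\sigma$-finite. Given the weight $w(t)=t^\alpha$ with $\alpha>-1/2$, one considers the operator
\begin{equation}\label{eq:op}
(\Gamma_{h,w}u)(t)=\int_0^\infty t^\alpha h(t+\tau)\tau^\alpha u(\tau)\,d\tau
\end{equation}
on $L^2(0,\infty)$. Two cases arise in model reduction: $\alpha=0$ gives the usual Hankel operator, and $\alpha=-1/4$ gives a multiple of the Glover operator.

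According to \cite[Thm.~2.7]{AP}, boundedness is equivalent to an estimate $\mu(-2x,-x)\le\gamma x^{1+2\alpha}$ when $-1/2<\alpha<0$, and to an estimate $\mu(-x,0)\le\gamma x^{1+2\alpha}$ when $\alpha\ge0$. Unlike the nuclearity and Hilbert--Schmidt criteria of that paper, this theorem rests on substantial outside results. For $\alpha=0$ it is Widom's theorem \cite{widom}. For $\alpha>0$ the proof uses Carleson embeddings of Zen spaces \cite[Thm.~2.4]{JPP13}. For $\alpha<0$ it uses \cite[Thm.~3.11]{JPP14}, which depends on the Hardy--Littlewood maximal theorem. An embedding theorem of Kucik \cite[Thm.~6]{kucik} covers the three ranges together, again through the maximal function. Weighted inequalities for the Laplace transform have also been reduced to weighted Hardy inequalities by Bloom \cite{bloom}.

The simplest earlier argument known to us is the one for $\alpha=0$ recorded as folklore by Pushnitski and Treil \cite[Prop.~A.1]{PT}. They integrate by parts to obtain $h(t)\le C/t$, and then quote the boundedness of the Carleman operator, with kernel $1/(t+\tau)$. That fact is the special case of the theorem in which $\mu$ is Lebesgue measure. To obtain the whole theorem in their way one would go through three stages: summing over dyadic intervals to bound $\mu(-x,0)$, estimating $h$ pointwise, and proving or quoting a Hilbert-type inequality for the kernel $(t\tau)^\alpha(t+\tau)^{-1-2\alpha}$ (on which see \cite{FP}).

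We replace these three stages by the single inequality \eqref{eq:key} below, which estimates the contribution of one interval $(-2x,-x)$ to the quadratic form. When it is integrated against $dx/x$, its left side becomes a multiple of the quadratic form and its right side a multiple of $\|u\|_2^2$. There is no estimate of $h$, no comparison operator and no division into cases. The tools are Tonelli's theorem and the Cauchy--Schwarz inequality.

The ingredients are classical, and our contribution is this way of combining them. The formula for the quadratic form is standard (compare \cite[Lem.~2.6]{AP}). The Cauchy--Schwarz step is that of Schur's test \cite{schur} with the weight $t^{-1/2}$, familiar from the inequalities of Hilbert and Hardy for the Carleman operator and the Laplace transform \cite[Chap.~IX]{HLP}. Integration over dilations is a common substitute for dyadic summation. For necessity we use the usual test functions, as in \cite[Thm.~3.11]{JPP14} and \cite[Prop.~3]{kucik}. None of these works is needed to read the proof.

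\section{Boundedness of weighted Hankel operators}

\subsection{The quadratic form}

Let $\mu$, $h$ and $w(t)=t^\alpha$, with $\alpha>-1/2$, be as above. We call $\Gamma_{h,w}$ bounded if \eqref{eq:op} converges absolutely almost everywhere for each $u\in L^2(0,\infty)$ and defines a bounded operator. Otherwise we put $\|\Gamma_{h,w}\|=\infty$. Since the kernel is non-negative, monotone convergence shows that it would make no difference to ask only for a norm estimate on bounded functions with compact support in $(0,\infty)$.

For non-negative $u\in L^2(0,\infty)$ let
\[
F_u(x)=\int_0^\infty t^\alpha e^{-xt}u(t)\,dt\qquad(x>0).
\]
This function is finite, non-negative and \emph{non-increasing}.

\begin{lem}\label{lem:form}
For $0\le C<\infty$, we have $\|\Gamma_{h,w}\|\le C$ if and only if
\begin{equation}\label{eq:form}
\int_{\RR_-}F_u(|p|)^2\,d\mu(p)\le C\|u\|_2^2
\quad\hbox{for all non-negative } u\in L^2(0,\infty).
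\end{equation}
\end{lem}

\begin{proof}
For non-negative $u,v\in L^2(0,\infty)$, Tonelli's theorem gives
\[
\int_0^\infty(\Gamma_{h,w}u)(t)\,v(t)\,dt=\int_{\RR_-}F_u(|p|)F_v(|p|)\,d\mu(p).
\]
Taking $v=u$ proves one implication. If \eqref{eq:form} holds, then the right side is at most $C\|u\|_2\|v\|_2$ by Cauchy--Schwarz, so $\|\Gamma_{h,w}u\|_2\le C\|u\|_2$. For general $u$, apply this to $|u|$.
\end{proof}

\subsection{The boundedness criterion}

Put $b=\alpha+\frac12>0$, so that $2b=1+2\alpha$. As the letter $\Gamma$ is in use, we write $c_a=\int_0^\infty s^{a-1}e^{-s}\,ds$ for $a>0$. The substitution $s=xt$ gives
\begin{equation}\label{eq:euler}
\int_0^\infty(xt)^ae^{-xt}\,\frac{dt}{t}=c_a=\int_0^\infty(xt)^ae^{-xt}\,\frac{dx}{x},
\end{equation}
for each $x>0$ and each $t>0$ respectively.

The next statement contains all of \cite[Thm.~2.7]{AP}: part (i) there is a case of (a)$\Leftrightarrow$(c), and parts (ii) and (iii) are cases of (a)$\Leftrightarrow$(b).

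\begin{thm}\label{thm:main}
Suppose that $\mu\ge0$ is a Borel measure on $\RR_-$ whose transform \eqref{eq:h} is finite for all $t>0$, and that $w(t)=t^\alpha$ with $\alpha>-1/2$. The following are equivalent.\\
(a) $\Gamma_{h,w}$ is bounded on $L^2(0,\infty)$.\\
(b) For some $\gamma>0$ we have $\mu(-x,0)\le\gamma x^{1+2\alpha}$ for all $x>0$.\\
(c) For some $\gamma>0$ we have $\mu(-2x,-x)\le\gamma x^{1+2\alpha}$ for all $x>0$.\\
With $\gamma$ as in (c), we have $\|\Gamma_{h,w}\|\le\gamma c_b^2/\log2$.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Fix $x>0$ and take $u(t)=t^\alpha e^{-xt}$, so that $F_u(x)=\|u\|_2^2=c_{2b}(2x)^{-2b}$. As $F_u$ is non-increasing, Lemma \ref{lem:form} gives
\[
\mu(-x,0)\,\|u\|_2^4\le\int_{\RR_-}F_u(|p|)^2\,d\mu(p)\le\|\Gamma_{h,w}\|\,\|u\|_2^2.
\]
Hence $\mu(-x,0)\le\|\Gamma_{h,w}\|(2x)^{2b}/c_{2b}$.

\smallskip
(b)$\Rightarrow$(c). This holds because $(-2x,-x)\subset(-2x,0)$.

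\smallskip
(c)$\Rightarrow$(a). For non-negative $u\in L^2(0,\infty)$ and every $x>0$,
\begin{equation}\label{eq:key}
\int_{(-2x,-x)}F_u(|p|)^2\,d\mu(p)
\le\gamma\bigl(x^bF_u(x)\bigr)^2
\le\gamma c_b\int_0^\infty(xt)^be^{-xt}u(t)^2\,dt.
\end{equation}
The first step uses (c) and the monotonicity of $F_u$. The second is Cauchy--Schwarz, since $x^bF_u(x)$ is the integral of $t^{1/2}u(t)$ against the measure $(xt)^be^{-xt}\,dt/t$, whose mass is $c_b$.

Integrate \eqref{eq:key} over $(0,\infty)$ against $dx/x$, and use Tonelli's theorem. On the left, a point $p$ is counted when $|p|/2<x<|p|$, and this interval has measure $\log2$. On the right, \eqref{eq:euler} applies. Thus
\[
(\log2)\int_{\RR_-}F_u(|p|)^2\,d\mu(p)\le\gamma c_b^2\,\|u\|_2^2,
\]
and Lemma \ref{lem:form} gives (a), with the stated bound.
\end{proof}

\begin{ex}
Let $d\mu(p)=|p|^{\sigma-1}\,dp$ with $\sigma>0$. Then $h(t)=c_\sigma t^{-\sigma}$ and $\mu(-x,0)=x^\sigma/\sigma$, so $\Gamma_{h,w}$ is bounded exactly when $\sigma=1+2\alpha$.

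\smallskip
(i) For $\sigma=1$ and $\alpha=0$ we obtain the boundedness of the Carleman operator as a consequence. The proof of (c)$\Rightarrow$(a) works equally well with the intervals $(-\lambda x,-x)$, for any $\lambda>1$. Since $c_{1/2}^2=\pi$, it bounds the norm by $\pi(\lambda-1)/\log\lambda$, and letting $\lambda\to1$ recovers the classical bound $\pi$.

\smallskip
(ii) For the Glover weight, $\alpha=-1/4$, we need $\sigma=1/2$. Hence the kernel
\[
t^{-1/4}(t+\tau)^{-1/2}\tau^{-1/4}
\]
defines a bounded operator. It is positive and homogeneous of degree $-1$, hence not square-integrable, so the operator is not Hilbert--Schmidt. Example 2.8(ii) in the arXiv version of \cite{AP} uses the density $|p|^{1/2}$ for this purpose. That density has $\sigma=3/2$ and gives an unbounded operator; it should be replaced by $|p|^{-1/2}$.
\end{ex}

\begin{rem}
Nothing is lost by assuming $\alpha>-1/2$. If $\mu\ne0$ and $u(\tau)=\tau^{-\alpha}\chi_{(1,2)}(\tau)$, then $(\Gamma_{h,w}u)(t)\ge h(3)t^\alpha$ for $0<t<1$, with $h(3)>0$. So $\Gamma_{h,w}u\notin L^2(0,\infty)$ when $\alpha\le-1/2$.
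\end{rem}

\begin{rem}
The sufficient condition carries over to a $\sigma$-finite complex measure $\nu$ on the open left half-plane $\CC_-$ such that $\int e^{t\re p}\,d|\nu|(p)<\infty$ for all $t>0$. Let $g(t)=\int e^{tp}\,d\nu(p)$, and let $\mu$ be the image of $|\nu|$ under $p\mapsto\re p$. Then $|g|\le h$. By Theorem \ref{thm:main}, for $\alpha>-1/2$ we have $\|\Gamma_{g,w}\|\le\gamma c_b^2/\log2$ whenever
\[
|\nu|\{p:-2x<\re p<-x\}\le\gamma x^{1+2\alpha}\qquad\hbox{for all } x>0.
\]
We make no claim of necessity in this setting.
\end{rem}

\end{document}
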